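\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Next}{\textnormal{\textsc{Next}}}
\newcommand{\Split}{\textnormal{\textsc{Split}}}

\title{Lazy Convolution: Exact Top-$M$ Cluster Extraction from Hierarchies below the Dynamic Programming Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flat clustering can be obtained from a cluster tree by cutting its branches at different heights. In a tree with $N$ nodes, the FOSC-X algorithm of Simpson and Campello finds the $M$ best cuts with between $k_{\min}$ and $k=k_{\max}$ clusters in time $O(NkM^2\log(Mk))$. Classical path ranking reduces this to $O(Nk+M\log M)$ plus the cost of output, and we show that no recurrence built from maxima and sums can avoid the product $Nk$. We then go below this product. For arbitrary trees and real scores, the exact top-$M$ list can be written out in expected time $O(Nk^{1-\eps}+M\log M+\OUT)$, where $\OUT$ is the size of the output. Here $\eps$ is any constant below the saving in the exponent of $(\max,+)$-convolution, and a recent theorem of Alman and Vassilevska Williams permits every $\eps<0.001$. Conversely, a saving $\eps$ for extraction gives a saving $\eps/(1+\eps)$ for convolution, up to logarithmic factors. With a table that depends only on $k$, the first term becomes $O(N\log^3k)$. If the limits on the number of clusters may be missed by a factor $1+\delta$, it becomes $O(N/\delta^{1-\eps})$, independently of $k$ and with no loss of quality at any rank.
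\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering hierarchy describes a dataset at many resolutions, whereas most applications need a flat partition. Groups in real data differ in scale and density, so a good partition may take its clusters from different levels of the tree. Several partitions may also deserve attention, and an analyst often knows roughly how many clusters would be useful.

The FOSC framework \cite{fosc} gives each node of the tree a quality score and finds a cut of maximum total score. Simpson and Campello \cite{foscx} extended it to FOSC-X, which returns the $M$ best cuts whose number of clusters lies in $[k_{\min},k_{\max}]$. Their main result is that this takes time
\[
O\bigl(NkM^2\log(Mk)\bigr),\qquad k=k_{\max},
\]
on a tree with $N$ nodes.

The dependence on $M$ can be improved with classical tools. Cuts correspond to paths in an acyclic graph of size $O(Nk)$, so Eppstein's algorithm \cite{eppstein} ranks them in time $O(Nk+M\log M)$ plus the cost of output. We take this stronger bound as the benchmark. Its term $Nk$ is the size of the dynamic program, and any ranking method that first evaluates the program pays it even when $M=1$.

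We show how to rank the solutions without ever forming most of the program. After rebalancing the tree, we use fast $(\max,+)$-convolution to find only the two best ways of filling each table entry. Every further clustering then requires a look at the alternatives of at most one entry, and this costs no more than printing the clustering. Write $\OUT\le Mk$ for the total number of clusters printed. We obtain four results.

\begin{itemize}
\item The exact top-$M$ list can be computed in expected time
\[
O\bigl(Nk^{1-\eps}+M\log M+\OUT\bigr)
\]
for every fixed $\eps<0.001$. The output is always correct, and $M$ need not be known in advance (Theorem~\ref{thm:main}(a)).

\item It can also be computed deterministically in time $O(N\log^3k+M\log M+\OUT)$, after building a table that depends only on $k$ in time $2^{O(k\log^3k)}$. When $k$ and $M$ are parameters and the dataset grows, the coefficient of $N$ thus drops from $kM^2\log(Mk)$ to $\log^3k$ (Theorem~\ref{thm:main}(b)).

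\item If both count limits are given a tolerance of a factor $1+\delta$, time $O(N/\delta^{1-\eps}+M\log M+\OUT)$ suffices for every $k$. Each score in the list is at least the exact constrained score of the same rank (Theorem~\ref{thm:relaxed}).

\item Recurrences that use only maxima and sums need $\Omega(Nk)$ operations. For unrestricted algorithms, the best saving in the exponent of $k$ agrees to first order with the best saving for convolution (Propositions~\ref{prop:dp} and~\ref{prop:converse}).
\end{itemize}

The algorithms accept arbitrary real scores and arbitrary trees, including unbalanced, non-binary and condensed trees with noise. The results are theoretical, and we report no experiments.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:example} illustrates the obstacles. Section~\ref{sec:method} develops the algorithm, and Section~\ref{sec:noise} deals with noise. Section~\ref{sec:complexity} states and proves the running times. Section~\ref{sec:conclusions} concludes, and the Appendix proves the two propositions.

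\section{Related Work}\label{sec:related}

\subsection{Optimisation-based extraction and ranking}

We refer to \cite{foscx} for a survey of extraction methods and additive quality measures. The benchmark above comes from the left-to-right dynamic program of Johnson and Niemi \cite{jn}. Visit the nodes in preorder, remembering how many clusters have been selected. At each node, either select it and skip its subtree, or move to its first child. Feasible clusterings become paths in an acyclic graph with $O(Nk)$ arcs. Eppstein's algorithm finds the best $M$ of them, unsorted and implicitly represented, in time $O(Nk+M)$.

Lazy ranking of the solutions of a dynamic program is well developed in parsing \cite{hc} and in databases \cite{anyk}. Those methods begin with a pass over the whole program. The closest ranking method to ours is that of Eppstein and Kurz \cite{ek}, who obtain logarithmic time per solution for any fixed monadic second-order property on graphs of bounded treewidth. Like them, we combine a shallow decomposition and path copying with Gabow's idea of separating the best solution from the second best \cite{gabow}. Their updates recompute a table at every level, which under a count constraint would cost several convolutions per solution. Ours recompute no table.

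\subsection{Convolution and tree sparsity}

The case $M=1$ is closely related to \emph{tree sparsity}, which asks for a heaviest rooted subtree with $k$ nodes. Cartis and Thompson \cite{ct} give an $O(Nk)$ algorithm for wavelet trees. Backurs, Indyk and Schmidt \cite{bis} and Cygan et al.\ \cite{cmww} relate the problem to $(\max,+)$-convolution by divide and conquer along heavy paths. In particular, \cite{cmww} solves it at the cost of $O(\log^2N)$ convolutions of length $N$. Our decomposition is a weight-balanced version of theirs. Near-linear algorithms are known when the objective is approximated \cite{bis,hjlw}. Theorem~\ref{thm:relaxed} keeps the objective exact and rounds the counts, using scaling in the style of Zwick \cite{zwick}.

Alman and Vassilevska Williams \cite{avw} recently gave the first truly subquadratic algorithm for convolution, and noted the consequence for tree sparsity. That consequence concerns a single optimum, and it improves on $Nk$ only when $k$ is nearly as large as $N$. Their algorithm is the source of our positive $\eps$. Faster and deterministic variants have since appeared \cite{sy,cimy,bz}. Our reduction is a black box, so any convolution algorithm in the model of Section~\ref{sec:notation} can be substituted. We know of no earlier $O(Nk^{1-\eps})$ bound for exact extraction that holds for all $k$.

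\section{Motivating Example}\label{sec:example}

The \emph{comb} of a sequence $x_0,\dots,x_K$ is a path $v_0,\dots,v_K$, called its spine, with scores $q(v_i)=x_i$. Each $v_i$ with $i<K$ also has a leaf child of score zero, called a tooth. A clustering of the comb consists of some $v_i$ and the $i$ teeth above it, so it has $i+1$ clusters and score $x_i$.

A \emph{trident} is a root whose three subtrees are the combs of sequences $x$, $y$ and $w$. Its clusterings with exactly $K+3$ clusters correspond to the triples
\begin{equation}\label{eq:trident}
i+j+l=K,\qquad\text{with score } x_i+y_j+w_l .
\end{equation}

This tree has $\Theta(K)$ nodes and shows three difficulties. First, merging two combs examines $\Theta(K^2)$ pairs to fill $\Theta(K)$ table entries. This step is a convolution and can be accelerated. Second, a bottom-up pass that keeps one entry per count already spends $\Theta(K^2)$ time inside each comb. Each of those merges has an operand of length one, so fast convolution is of no use until the tree is rebalanced. Third, a few winners per entry do not determine the ranking. If $w_0$ is very large, the best $K+1$ solutions all use the entry $i+j=K$. Which entries need such attention depends on the rest of the tree, so their alternatives should be recovered on demand.

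\section{Lazy Convolution}\label{sec:method}

We fix notation, rewrite the tree as a shallow recurrence, and add the count constraints. We then show how to evaluate a small part of the recurrence and how to rank solutions from that part.

\subsection{Notation and tools}\label{sec:notation}

Let $\mathcal T$ be a tree with $N$ nodes, root $C_0$ and scores $q(C)\in\mathbb R$. Some leaves may be marked as noise. A \emph{clustering} of the subtree at $C$ is a set of its nodes that meets every path from $C$ down to a leaf exactly once. These clusterings form the family $\mathcal Z(C)$. For a node set $z$, let $q(z)$ be its total score, and let its \emph{count} $|z|$ be the number of its nodes that are not noise.

A clustering $z\in\mathcal Z(C_0)$ is \emph{feasible} if $k_{\min}\le|z|\le k_{\max}=k$. We may assume $1\le k\le N$. The task is to list $M$ distinct feasible clusterings $z_1,\dots,z_M$ of highest score in non-increasing order, or all of them if there are fewer. Ties are broken arbitrarily, and $\OUT=\sum_r|z_r|$.

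We use a real RAM in which real numbers are only added, subtracted and compared, and in which a word can address the memory in use. Logarithms inside asymptotic bounds are taken to be at least $1$. The algorithms rely on two external results.

\begin{fact}[{\cite[Theorem 2]{avw}}]\label{fact:avw}
In this model, a Las Vegas algorithm computes the $(\min,+)$-product of two real $g\times g$ matrices in expected time $O(g^{2.998})$.
\end{fact}

\begin{fact}[Kane, Lovett and Moran \cite{klm}]\label{fact:klm}
For real sequences $x,y$ of length $\ell$, the sums $x_i+y_j$ can be sorted by a linear decision tree of depth $O(\ell\log^2\ell)$. Each query asks for the sign of a sum of at most eight inputs with coefficients $\pm1$.
\end{fact}

The \emph{convolution} of $x$ and $y$ is the sequence $h\mapsto\max_i(x_i+y_{h-i})$. Call $\alpha\in(0,1]$ a \emph{convolution saving} if a Las Vegas algorithm computes it, for length $\ell$, in expected time $O(\ell^{2-\alpha})$.

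Fact~\ref{fact:avw} and a reduction of Bremner et al.\ \cite{bremner} show that $\alpha=0.001$ is a convolution saving. Indeed, let $g=\lceil\sqrt\ell\,\rceil$, and give out-of-range entries a sufficiently negative value. For each $c=0,\dots,g$, take the $(\max,+)$-product of the $g\times g$ matrices $(x_{ag+\mu})_{a,\mu}$ and $(y_{cg+\nu-\mu})_{\mu,\nu}$. Its entry $(a,\nu)$ is the contribution of the $a$th block of $x$ to position $h=(a+c)g+\nu$. The total time is $O(g^{3.998})=O(\ell^{1.999})$.

From now on, $\alpha$ is any convolution saving and $\eps$ is a constant with $0\le\eps<\alpha$.

\subsection{Efficient decomposition of the cluster tree}

By inserting auxiliary nodes that may not be selected, we make every node have at most two children. This at most doubles $N$ and changes no clustering. At each internal node, call one child with a largest subtree \emph{heavy}, and the other child, if any, \emph{light}. Following heavy children partitions the nodes into \emph{heavy paths}, each ending in a leaf.

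For families $X,Y$ on disjoint sets of nodes, put $X\otimes Y=\{z\cup z':z\in X,\ z'\in Y\}$. The symbol $\sqcup$ denotes a union of disjoint families. For a node $v$, define
\[
A_v=\begin{cases}\emptyset&\text{if $v$ is auxiliary},\\ \{\{v\}\}&\text{otherwise},\end{cases}
\qquad
B_v=\begin{cases}\emptyset&\text{if $v$ is a leaf},\\ \{\emptyset\}&\text{if $v$ has one child},\\ \mathcal Z(u)&\text{if $v$ has a light child $u$}.\end{cases}
\]
For consecutive nodes $P=(v_1,\dots,v_m)$ of a heavy path, listed downwards, define
\[
A_P=\bigsqcup_{i=1}^m B_{v_1}\otimes\dots\otimes B_{v_{i-1}}\otimes A_{v_i},
\qquad
B_P=B_{v_1}\otimes\dots\otimes B_{v_m}.
\]
For empty $P$, these are $\emptyset$ and $\{\emptyset\}$. If $P$ is a whole heavy path, then $A_P=\mathcal Z(v_1)$, because a clustering selects exactly one $v_i$ and must cover the light subtrees above it.

The \emph{territory} of $P$ consists of its nodes and their light subtrees. Its number of nodes is the \emph{size} $s(P)$. Write $P=P'vP''$, where $v$ is the first node at which the size of the prefix exceeds $s(P)/2$. Then $s(P'),s(P'')\le s(P)/2$, and the definitions give
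\begin{equation}\label{eq:rec}
A_P=A_{P'}\sqcup\Bigl(B_{P'}\otimes\bigl(A_v\sqcup(B_v\otimes A_{P''})\bigr)\Bigr),
\qquad
B_P=B_{P'}\otimes(B_v\otimes B_{P''}).
\end{equation}
Start from the heavy path of $C_0$, and recurse on $P'$, on $P''$ and on the heavy path of the light child of $v$. The non-empty segments that arise are the \emph{pieces}. Each piece uses two unions and four products, and its products are nested at most two deep.

\begin{lemma}\label{lem:pieces}
For every $\sigma>0$, each branch of the recursion contains at most two pieces with size in $[\sigma,2\sigma)$, and there are $O(N/\sigma)$ such pieces in total. The recursion has depth $O(\log N)$ and can be built in time $O(N)$.
\end{lemma}

\begin{proof}
Sizes decrease along a branch. If $P$ is a whole heavy path, each of its light subtrees has at most $s(P)/2$ nodes, since the subtree of the heavy sibling also lies in the territory. In that case all three subpieces have size at most $s(P)/2$. For general $P$, the only subpiece that can be larger is a whole heavy path. Sizes therefore halve within two steps, which proves the claims about branches and depth.

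The pieces whose territories contain a given node lie on one branch. Hence the pieces with size in $[\sigma,2\sigma)$ have total size $O(N)$, and there are $O(N/\sigma)$ of them. With prefix sums on the heavy paths, binary search finds $v$ in time $O(\log s(P))$. The total is $O(\sum_i(i+1)N/2^i)=O(N)$.
\end{proof}

\subsection{Adding the cluster-count constraints}\label{sec:slices}

For each family $F$ in \eqref{eq:rec}, including the intermediate ones, let the \emph{slice} $F[j]$ consist of its members of count $j$. In a piece $P$, we need only $0\le j\le\min(k,s(P))$. We have
\begin{equation}\label{eq:slices}
(X\sqcup Y)[j]=X[j]\sqcup Y[j],
\qquad
(X\otimes Y)[j]=\bigsqcup_{i=0}^{j}X[i]\otimes Y[j-i].
\end{equation}
One further slice, $S_0=\bigsqcup_{j=k_{\min}}^{k}\mathcal Z(C_0)[j]$, contains exactly the feasible clusterings.

Discard empty families, and regard an operand $X[j]$ of a union as the product $X[j]\otimes\{\emptyset\}$. The result is a \emph{slice system}. By this we mean that every slice is either an \emph{atom}, of the form $\{\{v\}\}$ or $\{\emptyset\}$, or a disjoint union of \emph{terms}, each of which is a product of two earlier slices. Chains of dependence have length $O(\log N)$.

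The \emph{value} $\val$ of a slice or term is the highest score of its members. Let $\tau_1(S),\tau_2(S),\dots$ be the terms of $S$ in non-increasing order of value. A term that does not exist has value $-\infty$. We say that $S$ is \emph{prepared} once $\tau_1(S)$ and $\tau_2(S)$ have been revealed. The operation $\Next(S)$ reveals one more term, or reports that none remains. Revealed terms are kept in a linked list.

A slice that comes from a union has its terms sorted in advance, as does $S_0$, so $\Next$ takes constant time there. The products can have $\Theta(Nk)$ terms in total, and we must avoid writing these down.

\subsection{Finding the two best terms}

Let $x,y$ be sequences of length at most $\ell$, some of whose entries may be missing. Their \emph{diagonal} $j$ consists of the indices $i$ for which both $x_i$ and $y_{j-i}$ are present. We rank these indices by the pair $(x_i+y_{j-i},\,i)$ in decreasing lexicographic order.

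\begin{lemma}\label{lem:two}
The first two indices on every diagonal can be found in time $T(\ell)$, where either
\begin{enumerate}
\item[(a)] $T(\ell)=O(\ell^{2-\eps})$ in expectation, with no error; or
\item[(b)] $T(\ell)=O(\ell\log^2\ell)$ deterministically, given a table that depends only on $\ell$ and can be built in time $2^{O(\ell\log^3\ell)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad both sequences to length $\ell$ with missing entries, and work in $\mathbb R^3$ with the lexicographic order. Replace $x_i$ by $(0,x_i,i)$, or by $(-1,0,i)$ if it is missing. Replace $y_i$ by $(0,y_i,0)$, or by $(-1,0,0)$ if it is missing. Sums with the same $j$ are now distinct. Those with first coordinate zero form the diagonal, and they come first and in the required order.

An algorithm in our model runs on such triples with constant overhead, treating a constant $c$ as $(0,c,0)$. To see that this is valid, consider the additive map $(a,x,i)\mapsto Ha+x+i/H$. It preserves any finite set of comparisons once $H$ is large. Any finite part of the computation tree therefore agrees with that of a real input for all large $H$. Both correctness and the bound on expected time carry over.

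(a) One convolution finds the first index on each diagonal, which is read from the third coordinate by binary search. For the second index we use the usual bit-masking device. For each bit position and each bit value, mark as missing the $x_i$ whose index does not have that value in that position, and convolve again. The second index differs from the first in some bit, so it wins one of these $O(\log\ell)$ convolutions. It is therefore the best of their winners other than the first index. The time is $O(\ell^{2-\alpha}\log\ell+\ell\log^2\ell)=O(\ell^{2-\eps})$.

(b) Following Fredman \cite{fredman}, we tabulate a decision tree. There are $\ell^{O(1)}$ queries of the kind in Fact~\ref{fact:klm}. Hence there are $2^{O(\ell\log^3\ell)}$ sequences of queries and answers of length $O(\ell\log^2\ell)$. For each sequence, linear programming decides in polynomial time whether it is inconsistent, and whether it forces a weak inequality between every two sums. In either case no further query is needed. A minimax search with increasing depth therefore finds a shallowest tree within the stated time. At each leaf we store, for every $j$, the two indices with the largest sums. An input is processed by walking to its leaf and discarding the stored indices that involve a missing entry.
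\end{proof}

For $\eps=0$, part (a) needs only direct evaluation. We next introduce a block length $b$, which trades preparation time against the cost of $\Next$. The bounds with explicit output use $b=k$.

\begin{lemma}\label{lem:product}
Suppose that the slices of $X$ and $Y$ have indices below $\ell$ and known values. For any integer $b\ge1$, all slices of $X\otimes Y$ can be prepared in time $O(\lceil\ell/b\rceil^2\,T(\min(\ell,b)))$. Afterwards, $\Next$ on slice $j$ takes worst-case time $O(\min(b,j+1)+\log\lceil\ell/b\rceil)$.
\end{lemma}

\begin{proof}
Put $x_i=\val X[i]$ and $y_i=\val Y[i]$, treating empty slices as missing. The terms of slice $j$ correspond to diagonal $j$. Cut both sequences into blocks of length $\min(\ell,b)$, and apply Lemma~\ref{lem:two} to every pair of blocks. This divides diagonal $j$ into $O(\lceil\ell/b\rceil)$ \emph{runs} of at most $\min(b,j+1)$ terms, and gives the first two terms of each run.

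For each diagonal, build a heap of the first terms of its runs, in linear time. Extract $\tau_1$, insert the second term of its run if there is one, and extract $\tau_2$. The heap now holds the best unrevealed term of every unexhausted run, except for the run of the last revealed term. To perform $\Next$, scan that run for the best term ranked after the last revealed one, insert it if it exists, and extract the maximum. This reveals the correct term and restores the invariant.
\end{proof}

\subsection{Efficient selection of top-$M$ solutions}

We represent subfamilies of a prepared slice system by constant-size \emph{records}, which point to other records and are never modified. A record $E$ denotes a non-empty family, also written $E$, with a distinguished best member $z(E)$, its \emph{leader}. It stores the score $f(E)$ of the leader and the best score $g(E)$ among the other members, or $-\infty$ if there are none. There are three kinds of record.

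\begin{enumerate}
\item An \emph{atom} has one member, so $g=-\infty$.
\item A \emph{pair} $\langle X,Y\rangle$ denotes $X\otimes Y$. Its leader is $z(X)\cup z(Y)$, and
\[
f=f(X)+f(Y),\qquad g=\max\{g(X)+f(Y),\ f(X)+g(Y)\}.
\]
\item A \emph{choice} $[X;S,i]$ denotes $X\sqcup\tau_{i+1}(S)\sqcup\tau_{i+2}(S)\sqcup\cdots$. It requires that $X\subseteq\tau_i(S)$, that $f(X)=\val\tau_i(S)$, and that $\tau_{i+1}(S)$ has been revealed or is known not to exist. Its leader is $z(X)$, and
\[
f=f(X),\qquad g=\max\{g(X),\ \val\tau_{i+1}(S)\}.
\]
\end{enumerate}

A choice thus stands for all later terms of $S$ while knowing only the first of them. Every slice $S$ receives an initial record $\widehat S$ that denotes all of $S$. An atom is its own record. For a term $\tau=S_1\otimes S_2$, put $\widehat\tau=\langle\widehat S_1,\widehat S_2\rangle$, and let $\widehat S=[\widehat\tau_1(S);S,1]$. Working bottom-up, this takes constant time per slice.

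\begin{lemma}\label{lem:split}
Let $E$ be an initial record or the result of earlier splits, with $g(E)>-\infty$. There is an operation $\Split(E)$ that returns records $E',E''$ with
\[
E=E'\sqcup E'',\qquad z(E')=z(E),\qquad f(E'')=g(E).
\]
It takes time $O(\log N)$ plus at most one call of $\Next$. If it calls $\Next(S)$, then $z(E'')$ contains a member of $S$ as a subset.
\end{lemma}

\begin{proof}
The record $E$ is not an atom, so there are three cases.

\emph{Case 1: $E=\langle X,Y\rangle$.} By symmetry, suppose $g(E)=g(X)+f(Y)$. Split $X$ into $X',X''$, and return $\langle X',Y\rangle$ and $\langle X'',Y\rangle$.

\emph{Case 2: $E=[X;S,i]$ and $g(E)=g(X)$.} Split $X$ into $X',X''$, and return $[X';S,i]$ and $X''$. The new choice is valid because $X'$ keeps the leader of $X$.

\emph{Case 3: $E=[X;S,i]$ and $g(E)=\val\tau_{i+1}(S)>g(X)$.} Reveal $\tau_{i+2}(S)$ if necessary. One call of $\Next(S)$ suffices, since $\tau_{i+1}(S)$ is known. Return $X$ and $[\widehat\tau_{i+1}(S);S,i+1]$.

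The three identities hold directly in Case 3, and by induction in Cases 1 and 2. Cases 1 and 2 make one recursive call and do not call $\Next$ themselves. Case 3 makes no recursive call. So $\Next$ is called at most once. In Case 3, the leader of the second record is a member of $S$, and each enclosing call keeps this set inside the leader of its own second record.

It remains to bound the depth of the recursion. Say that a record \emph{belongs} to a slice $S$ if it is the atom $S$, or if it has the form $\langle X_1,X_2\rangle$ or $[\langle X_1,X_2\rangle;S,i]$, where $X_1$ and $X_2$ belong to the two factors of $\tau_i(S)$. The record $\widehat S$ belongs to $S$. By induction over the three cases, splitting a record that belongs to $S$ gives two records that belong to $S$, and splitting a pair gives two pairs for the same term. The recursion therefore moves to an earlier slice at least once in every two steps, and its depth is $O(\log N)$.
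\end{proof}

\subsection{Overall algorithmic procedure}

Algorithm~\ref{alg:main} assembles these components. Lines 1--3 form the \emph{preprocessing}, which does not depend on $M$.

\begin{algorithm}[ht]
\caption{Top-$M$ extraction by lazy convolution}\label{alg:main}
\begin{algorithmic}[1]
\Require Tree $\mathcal T$, scores $q$, limits $k_{\min},k_{\max}$, block length $b$
\State Build the pieces of $\mathcal T$
\State Prepare all slices bottom-up, using Lemma~\ref{lem:product} for products
\State Stop if $S_0$ is empty; otherwise create the initial records
\State Report $z(\widehat S_0)$, and insert $\widehat S_0$ into a priority queue keyed by $g$
\While{more solutions are wanted and the largest key is finite}
  \State Remove a record $E$ with the largest key
  \State $(E',E'')\gets\Split(E)$
  \State Report $z(E'')$, and insert $E'$ and $E''$
\EndWhile
\end{algorithmic}
\end{algorithm}

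\subsection{Correctness}

\begin{lemma}\label{lem:rank}
On any prepared slice system of depth $O(\log N)$, Algorithm~\ref{alg:main} reports the members of $S_0$ in non-increasing order of score, without omission or repetition. The record and score of the $r$th member $z_r$ are obtained in time $O(\log(N+r))$ plus at most one call $\Next(S)$, where some member of $S$ is a subset of $z_r$.
\end{lemma}

\begin{proof}
We claim that after $r$ reports, the queue holds $r$ records that partition $S_0$, and that their leaders are the reported clusterings. This holds for $r=1$. Given the claim, the unreported members are exactly the non-leaders, so the largest key is the best unreported score. By Lemma~\ref{lem:split}, the next iteration refines the partition, keeps every old leader, and creates one new leader with this score. This proves the claim and the ordering. Each iteration performs one split and three queue operations.
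\end{proof}

\section{Noise and Tree Condensation}\label{sec:noise}

A noise leaf gives an atom of count zero, and its score is treated like any other. A condensed tree is therefore an ordinary input to the algorithm. Some care is needed only in printing, because a solution with few clusters may contain many noise leaves. We print just the clusters. The selected noise leaves are the leaves that lie below none of them.

Each record points to a binary tree whose leaves are the non-noise nodes of its leader. The pointer is null if there are none. A choice copies the pointer of its first component. A pair with a null pointer on one side copies the pointer of the other side, and any other pair creates one new node joining the two trees. This adds constant time per record. Every internal node of these trees has two children, so $z(E)$ is printed in time $O(1+|z(E)|)$, however deep the hierarchy is.

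\section{Computational Complexity}\label{sec:complexity}

\subsection{Exact constraints}

\begin{theorem}\label{thm:main}
Let $\alpha$ be a convolution saving, for instance $\alpha=0.001$, and fix $0\le\eps<\alpha$. The following hold for every cluster tree with $N$ nodes and real scores, and all limits $k_{\min}\le k_{\max}=k$.
\begin{enumerate}
\item[(a)] A Las Vegas algorithm prints the top-$M$ feasible clusterings, in order, in expected time
\[
O\bigl(Nk^{1-\eps}+M\log M+\OUT\bigr).
\]
\item[(b)] A deterministic algorithm prints them in time
\[
O\bigl(N\log^3k+M\log M+\OUT\bigr)+2^{O(k\log^3k)}.
\]
The last term is spent on a table that depends only on $k$.
\item[(c)] For any integer $1\le b\le k$, after preprocessing in expected time $O(Nk/b^{\eps})$, the feasible clusterings are generated in order. The score and record of $z_r$ are produced with worst-case delay $O(\log(N+r)+\min(b,|z_r|))$, and $z_r$ can be printed in time $O(1+|z_r|)$.
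\end{enumerate}
Parts (a) and (c) are deterministic if the convolution algorithm is.
\end{theorem}

\begin{proof}
We begin with (c). By Lemmas~\ref{lem:two}(a) and~\ref{lem:product}, a piece of size $s$ is prepared in expected time $O(\ell^2/\min(\ell,b)^{\eps})$, where $\ell=\min(s,k)$. This includes its unions and initial records.

By Lemma~\ref{lem:pieces}, there are $O(N/k)$ pieces of size at least $k$. Each costs $O(k^2/b^\eps)$, so together they cost $O(Nk/b^\eps)$. For $\sigma\le k$, we have $\min(\sigma,b)\ge\sigma b/k$. The pieces with size in $[\sigma,2\sigma)$ therefore cost
\[
O\left(\frac N\sigma\cdot\frac{\sigma^2}{\min(\sigma,b)^{\eps}}\right)
=O\left(\frac{Nk}{b^{\eps}}\Bigl(\frac\sigma k\Bigr)^{1-\eps}\right).
\]
Since $\eps<1$, the sum over the powers of two $\sigma\le k$ is geometric and equals $O(Nk/b^\eps)$. Building the pieces and sorting the terms of $S_0$ take time $O(N+k\log k)$, which is within this bound.

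If $\Next$ is called on a product slice of count $j$ while $z_r$ is produced, then $j\le|z_r|$ by Lemma~\ref{lem:rank}. Lemmas~\ref{lem:product} and~\ref{lem:rank} now give the delay, and Section~\ref{sec:noise} gives the printing time.

For (a), take $b=k$ and use
\[
M\log(N+M)=M\log M+M\log(1+N/M)=O(M\log M+N).
\]

For (b), take $b=k$ and build the tables of Lemma~\ref{lem:two}(b) for all lengths up to $k$. The pieces of size at least $k$ cost $O((N/k)\,k\log^2k)$ in total. Each of the $O(\log k)$ smaller size classes costs $O((N/\sigma)\,\sigma\log^2\sigma)$. Preparation thus takes time $O(N\log^3k)$, and the enumeration is unchanged.
\end{proof}

Part (c) allows a comparison with path ranking when only scores and implicit solutions are wanted. For $M\le Nk$, the choice $b=\min\{k,\lceil(Nk/M)^{1/(1+\eps)}\rceil\}$ gives expected total time
\[
O\left(Nk^{1-\eps}+Nk\Bigl(\frac M{Nk}\Bigr)^{\eps/(1+\eps)}+M\log M\right).
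\]
For $\eps>0$, this is $o(Nk)$ whenever $k\to\infty$ and $M\log M=o(Nk)$. For $M>Nk$, the choice $b=1$ matches the benchmark.

\subsection{Relaxed constraints}

The limits supplied by a user are often approximate. A small tolerance removes $k$ from the preprocessing altogether.

\begin{theorem}\label{thm:relaxed}
Let $\eps$ be as in Theorem~\ref{thm:main}, and let $0<\delta\le1$. There is a family $\mathcal F\subseteq\mathcal Z(C_0)$ that contains every feasible clustering, whose members all satisfy
\[
k_{\min}/(1+\delta)\le|z|\le(1+\delta)k_{\max},
\]
and whose top $M$ members can be printed in order in expected time
\[
O\bigl(N/\delta^{1-\eps}+M\log M+\OUT\bigr).
\]
In particular, the $r$th score printed is at least the $r$th best feasible score. For $\eps=0$, the algorithm is deterministic and uses neither Fact~\ref{fact:avw} nor Fact~\ref{fact:klm}.
\end{theorem}

\begin{proof}
We slice the families in \eqref{eq:rec} by a rounded count, called the \emph{label}, and do not truncate at $k$.

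\emph{Labels.} An atom is labelled by its count, and unions keep labels. In a piece of size below $1/\delta$, a product adds labels. Every other piece $P$ has a \emph{level} $t\ge0$, defined by $2^t\le\delta s(P)<2^{t+1}$. Put $p_t=\lceil64(t+1)^2/\delta\rceil$. Within such a piece, the \emph{scale} of a label $i$ is the least $e\ge0$ with $i\le2^ep_t$. A product combines labels $i$ and $j$, whose larger scale is $e$, into
\begin{equation}\label{eq:round}
2^e\bigl(\lceil i/2^e\rceil+\lceil j/2^e\rceil\bigr).
\end{equation}
For $e=0$, this equals $i+j$. For $e\ge1$, we have $i+j>2^{e-1}p_t$, so \eqref{eq:round} is at least $i+j$ and exceeds it by less than $2^{e+1}<4(i+j)/p_t$.

By Lemma~\ref{lem:pieces} and \eqref{eq:rec}, a chain of nested products contains at most four products of each level. Moreover,
\[
\prod_{t\ge0}(1+4/p_t)^4\le\exp\Bigl(\frac\delta4\sum_{t\ge0}(t+1)^{-2}\Bigr)\le \exp(\delta/2)\le1+\delta .
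\]
Induction over \eqref{eq:rec} shows that every member $z$ of every family has a label in $[\,|z|,(1+\delta)|z|\,]$. Let $\mathcal F=S_0$ consist of the members of $\mathcal Z(C_0)$ with labels in $[k_{\min},(1+\delta)k_{\max}]$. It has the two stated properties.

\emph{The slice system.} At level $t$, labels are at most $2s(P)<2^{t+2}/\delta\le2^tp_t$, so scales are at most $t$. Every label there, including those inherited from smaller pieces, has the form $2^ea$ with $e\le t$ and $a\le2p_t$. Each family therefore has $O((t+1)p_t)$ slices. With subscripts restricting the scale, we have
\[
X\otimes Y=\bigsqcup_{e=0}^{t}\bigl((X_{=e}\otimes Y_{\le e})\sqcup(X_{<e}\otimes Y_{=e})\bigr).
\]
For each $e$, merge the slices of each of the four operands according to the index $\lceil i/2^e\rceil\in\{0,\dots,p_t\}$ of their label $i$. Prepare the two products by Lemma~\ref{lem:product}, using a single block, and give diagonal $h$ the label $2^eh$. Finally, merge the resulting slices that have equal labels. This realises \eqref{eq:round}. All merges are disjoint unions, whose terms we sort in advance. We obtain a slice system whose depth is still $O(\log N)$.

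\emph{Running time.} A piece of level $t$ needs $O(t+1)$ applications of Lemma~\ref{lem:two}(a) at length $p_t+1$, and it sorts $O((t+1)^2p_t)$ terms. It thus costs $O(\delta^{\eps-2}(t+1)^5)$. There are $O(N\delta2^{-t})$ such pieces, so all levels together cost $O(N\delta^{\eps-1})$. The smaller pieces cost $O(\sum_\sigma N\sigma^{1-\eps})=O(N\delta^{\eps-1})$, summed over the powers of two $\sigma<1/\delta$. Sorting the terms of $S_0$ is within the bound for the top piece.

Now apply Lemma~\ref{lem:rank}. A call of $\Next$ on diagonal $h$ costs $O(h+1)$. Some member of that slice has label $2^eh$ and is a subset of $z_r$, so $h\le2|z_r|$. The enumeration therefore costs $O(N+M\log M+\OUT)$, as before.
\end{proof}

\subsection{Limits to further improvement}

The term $\OUT$ is unavoidable. So is $M\log M$ in our model, since ranking the clusterings of a path sorts its scores. The next two results concern the remaining term, and are proved in Appendix~\ref{app:limits}.

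A \emph{$(\max,+)$ program} is a fixed sequence of binary maxima and sums applied to the node scores and to real constants. For $M=1$ and $k_{\min}=k_{\max}$, the recurrences of FOSC-X and of the path formulation are of this kind.

\begin{proposition}\label{prop:dp}
For all integers $K\ge1$ and $0\le d\le K$, there is a noise-free tree with $N=\Theta(2^dK)$ nodes with the following property. Every $(\max,+)$ program that computes, for all real scores, the best score of a clustering with exactly $k=K+d+3$ clusters has $\Omega(Nk)$ operations.
\end{proposition}

\begin{proposition}\label{prop:converse}
Let $0<\eta\le1$. Suppose that a Las Vegas algorithm prints the top-$M$ clusterings in expected time $O(Nk^{1-\eta}+M\log M+Mk)$ on tridents with $k_{\min}=k_{\max}=k$. Then convolutions of length $L$ can be computed in expected time $O(L^{2-\eta/(1+\eta)}\log^2L)$.
\end{proposition}

Let $\alpha^*$ be the supremum of the convolution savings. Let $\eps^*$ be the supremum of the $\eps\le1$ for which some algorithm achieves the bound of Theorem~\ref{thm:main}(a). That theorem and Proposition~\ref{prop:converse} give
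\[
\frac{\eps^*}{1+\eps^*}\le\alpha^*\le\eps^* .
\]

\section{Conclusions}\label{sec:conclusions}

The constrained top-$M$ clusterings of a hierarchy can be found exactly in less time than it takes to run the dynamic program for the best one. Beyond preprocessing, the cost is that of sorting and printing the answers. The saving in the exponent of $k$ is determined, to first order, by that of $(\max,+)$-convolution, and a fixed tolerance on the count limits makes the preprocessing linear for every $k$.

The exact improvements are asymptotic. The value of $\eps$ used here is small, the algorithm behind Fact~\ref{fact:avw} has very large constants, and the bound on the table in Theorem~\ref{thm:main}(b) is below $N$ only when $k$ is somewhat smaller than $\log N$. The natural candidate for implementation is Theorem~\ref{thm:relaxed} with $\eps=0$, which needs only arrays and heaps. It remains open whether $\eps^*=\alpha^*$, and whether preprocessing in time $O(Nk^{1-\eps})$ is compatible with logarithmic delay for implicit output.

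\appendix

\section{Lower Bound Analysis}\label{app:limits}

\subsection{Programs using only maxima and sums}

We pass to monotone arithmetic circuits, in the manner of Jerrum and Snir \cite{js}. Schnorr's theorem \cite{schnorr} states that if a polynomial has $m$ monomials, and the product of any two of them is divisible by no third one, then every monotone circuit for it has at least $m-1$ additions.

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
Take a complete binary tree of depth $d$, and make each of its leaves the root of a trident with parameter $K$. Then $N=\Theta(2^dK)$ and $k=\Theta(K)$. All node scores are now variables. Let $U\subseteq\{0,1\}^N$ be the set of incidence vectors of the clusterings of count $k$.

Expanding the program writes its output as $\max_{a\in V}(\langle a,q\rangle+c_a)$, for a finite set $V$ of non-negative integer vectors. Multiplying $q$ by a factor tending to infinity shows that $U$ and $V$ have the same support function, and hence the same convex hull. Every point of $U$ is a vertex of this hull, and the hull contains no other integer point. Thus $V=U$. Replace maxima by additions, sums by multiplications, and constants by $1$. This gives a monotone circuit whose monomials are exactly the clusterings of count $k$.

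Consider such a clustering that contains a tooth of trident $\gamma$. It contains three spine nodes of $\gamma$. In each of the $d$ subtrees hanging from the path to $\gamma$, it also contains at least one node that is not a tooth, and exactly one only if it selects the root of that subtree. So it contains at most $K$ teeth. The clusterings with exactly $K$ teeth correspond to a choice of $\gamma$ and of a triple \eqref{eq:trident}.

At each addition whose operands have different degrees in the tooth variables, delete the operand of lower degree. The circuit now computes the part of highest degree in these variables. Next set all variables other than those of spine nodes to $1$. Neither step adds a gate, and the remaining monomials are
\[
x^\gamma_i\,y^\gamma_j\,w^\gamma_l\qquad(1\le\gamma\le2^d,\quad i+j+l=K).
\]
Any two variables of such a monomial determine the third. A monomial that divides the product of two others shares two variables with one of them, and so equals it. Schnorr's theorem gives at least $2^d\binom{K+2}{2}-1=\Omega(Nk)$ additions.
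\end{proof}

\subsection{From extraction to convolution}

The reduction combines the block decomposition of \cite{vw,cmww} with random sampling in the style of Clarkson and Shor \cite{cs}.

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $x,y$ have length $L$. Choose $W$ larger than twice every $|x_i|$ and $|y_j|$, and put $b=\lceil L^{1/(1+\eta)}\rceil$.

\emph{Listing the pairs above given thresholds.} Suppose we are given an index set $I$ and thresholds $\theta_h\in[-W,W]$. We wish to list the pairs $(i,j)$ with $i\in I$ and $x_i+y_j>\theta_{i+j}$. Cut $x$ and $y$ into blocks of length $b$. For the blocks starting at $i_0$ and $j_0$, build a trident with $K=2b-2$ from the sequences
\[
x_{i_0+i}\ \ (i<b,\ i_0+i\in I),\qquad
y_{j_0+j}\ \ (j<b),\qquad
w_l=-\theta_{i_0+j_0+K-l}.
\]
Set all unspecified or out-of-range entries to $-3W$, so that any triple using one has negative score. By \eqref{eq:trident}, the clusterings of count $K+3$ with positive score are exactly the wanted pairs in these two blocks.

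Run the assumed algorithm with $M=1,2,4,\dots$ until a non-positive score appears or the solutions run out. If there are $u\le b^2$ wanted pairs, this takes expected time $O(b^{2-\eta}\log b+ub)$. Over all pairs of blocks, $R$ wanted pairs are therefore listed in expected time
\begin{equation}\label{eq:list}
O\bigl(L^2b^{-\eta}\log L+Rb\bigr).
\end{equation}

\emph{Sampling.} Let $I_0$ contain all indices, and obtain $I_{p+1}$ by keeping each element of $I_p$ independently with probability $1/2$. Define
\[
\theta^p_h=\max\bigl(\{-W\}\cup\{x_i+y_{h-i}:i\in I_p,\ 0\le h-i<L\}\bigr).
\]
Then $\theta^0$ is the required convolution. For $p=\lceil\log_2L\rceil$, the set $I_p$ has expected size at most one, and we compute $\theta^p$ directly in expected time $O(L)$. Given $\theta^{p+1}$, we obtain $\theta^p$ by listing the pairs with $i\in I_p$ that exceed it and updating the maxima.

Fix $I_p$ and $h$, and order the candidates $i\in I_p$ by non-increasing $x_i+y_{h-i}$. The $r$th candidate is listed only if none of the first $r$ belongs to $I_{p+1}$, which has probability $2^{-r}$. Each $h$ thus contributes at most one pair in expectation, and $\mathbb E R\le2L$. Summing \eqref{eq:list} over the $O(\log L)$ rounds gives
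\[
O\bigl((L^2b^{-\eta}+Lb)\log^2L\bigr)=O\bigl(L^{2-\eta/(1+\eta)}\log^2L\bigr).\qedhere
\]
\end{proof}

\end{document}
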